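# THE MINIMAX RISK OF MANIFOLD ESTIMATION FOR ALL REACH AND DENSITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation in Hausdorff distance of a closed connected $d$-dimensional $\mathcal C^2$ submanifold of $\mathbb R^D$ from $n\ge n_0(d)$ noiseless observations. We determine the minimax risk, up to a factor depending only on $d$, for all values of the bounds on the reach and on the density. The risk is governed by the relative amount $\delta$ by which the volume allowed by the model exceeds that of a sphere of the minimal reach. Divol's lower bound, which shows that $t$-convex hulls are optimal, degenerates as $\delta\to0$. We show that, for $\delta\le 1$, $t$-convex hulls remain optimal in order exactly when $\delta$ is polynomially larger than $n^{-1/d}$. For $\delta\le n^{-1/d}$ the risk depends on the ambient dimension. In units of the reach, it is of order $\delta n^{-1/d}$ in codimension one and $\delta^{1/2}n^{-3/(2d)}$ in every higher codimension. For small $\delta$, an estimator that only knows $d$ attains the minimax risk up to a constant factor and an exponentially small term.

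## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a law $\mu$ whose support is a $d$-dimensional submanifold $M$ of $\mathbb R^D$, with $1\le d<D$. We wish to recover $M$ in the Hausdorff distance $d_H$. For a set $\mathcal Q$ of such laws, the uniform risk of an estimator $\hat M$ and the minimax risk are
$$R_n(\hat M,\mathcal Q):=\sup_{\mu\in\mathcal Q}\mathbb E[d_H(\hat M,M)],\qquad \mathcal R_n(\mathcal Q):=\inf_{\hat M}R_n(\hat M,\mathcal Q).$$
We work with the standard model $\mathcal Q=\mathcal Q^d_{\tau_{\min},f_{\min},f_{\max}}$ of [GPVW12]. In this model $M$ is compact, connected, of class $\mathcal C^2$ and without boundary. Its reach $\tau(M)$ is at least $\tau_{\min}$, and $\mu$ has a density on $M$ with values in $[f_{\min},f_{\max}]$.

These parameters cannot be chosen freely. If $\omega_d$ is the volume of the unit $d$-sphere, then $\operatorname{Vol}(M)\ge\omega_d\tau(M)^d$ by [Alm86], whereas $\operatorname{Vol}(M)\le1/f_{\min}$. The model is therefore nonempty only if its *excess*
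$$\delta:=\frac1{\omega_df_{\min}\tau_{\min}^d}-1$$
is nonnegative. For $\delta=0$ it contains only round spheres, which are determined by finitely many observations.

Divol [Div21] estimates $M$ by the $t$-convex hull $\operatorname{Conv}(t,\mathcal X_n)$. This is the union of the convex hulls of the subsets of $\mathcal X_n$ that fit in a ball of radius $t$. For a suitable $t$, its risk is asymptotically at most of order $\tau_{\min}^{-1}(\ln n/(nf_{\min}))^{2/d}$. He also proves a matching asymptotic lower bound when $\omega_df_{\min}\tau_{\min}^d<\kappa<1$, with a constant that vanishes as $\kappa\to1$ [Div21, Proposition 6.1 and Appendix B].

This raises two questions. How far can the restriction on $\kappa$ be relaxed? And how does the risk pass from $0$ to $(\ln n/n)^{2/d}$? We answer both by finding the order of the minimax risk for every $\delta$. Define
$$\psi_n(\delta):=\begin{cases}
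\delta\,n^{-1/d}&\text{if }0\le\delta\le n^{-1/d}\text{ and }D=d+1,\\[2pt]
\delta^{1/2}\,n^{-3/(2d)}&\text{if }0\le\delta\le n^{-1/d}\text{ and }D\ge d+2,\\[2pt]
\big(\ln(en\delta^d)/n\big)^{2/d}&\text{if }n^{-1/d}\le\delta\le1,\\[2pt]
(\delta\ln n/n)^{2/d}&\text{if }1\le\delta\le n/\ln n,\\[2pt]
\delta\ln n/n&\text{if }\delta\ge n/\ln n.
\end{cases}$$

**Theorem 1.1.** *There are $c,C,n_0>0$, depending only on $d$, such that for all $n\ge n_0$, $D>d$, $\tau_{\min}>0$ and $0<f_{\min}\le f_{\max}\le\infty$ with $\delta\ge0$,*
$$c\,\tau_{\min}\,\psi_n(\delta)\le\mathcal R_n(\mathcal Q)\le C\,\tau_{\min}\,\psi_n(\delta).$$

The familiar rate $(\ln n/n)^{2/d}$ is the same in every codimension, and it carries a logarithm caused by the largest hole in the sample. Both features disappear at $\delta=n^{-1/d}$. The theorem also gives the exact range of small excesses in which $t$-convex hulls are optimal.

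**Corollary 1.2.** *For $n\ge n_0$ and $0\le\delta\le1$, the infimum of $R_n(\operatorname{Conv}(\hat t,\mathcal X_n),\mathcal Q)$ over all data-dependent scales $\hat t$ is of order $\tau_{\min}(\ln n/n)^{2/d}$, with constants depending only on $d$. Along a sequence of models with excesses $\delta_n\le1$, it is thus within a constant factor of the minimax risk if and only if $\delta_n\ge n^{\alpha-1/d}$ for some $\alpha>0$ and all large $n$.*

For small excess, the faster rates can be reached without knowing the parameters. The estimator is essentially the manifold through the data that minimizes $\operatorname{Vol}/\tau^d$. We do not claim that it can be computed efficiently.

**Theorem 1.3.** *There are $\delta_1,c,C,n_0>0$ depending only on $d$, and an estimator $\hat M$ using only $d$ and the sample, such that for $n\ge n_0$ and every model with $0\le\delta\le\delta_1$,*
$$R_n(\hat M,\mathcal Q)\le C\tau_{\min}\big(\psi_n(\delta)+e^{-cn}\big).$$

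Let us explain the first two rates, taking $\tau_{\min}=1$. The unit sphere already has the largest curvature allowed, so it must be flattened before a bump can be added. With an excess $\delta\le r$, one can lower the curvature by $b\simeq\delta/r$ on a cap of radius $r$. A radial bump may then have curvature $b$. A bump in a new ambient direction may have curvature $\sqrt b$, because orthogonal curvatures add in squares. For $r=n^{-1/d}$, the heights $br^2$ and $\sqrt b\,r^2$ are the two rates.

The upper bound requires showing that no other perturbation does better. We prove that the radial displacement is convex up to a small error, and that its Hessian dominates the square of the Hessian of the transverse displacement. A convex function can be strongly curved in all directions only at a few places, and these are unlikely to meet the large holes of the sample. This removes the logarithm.

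### Related work

The rate $(\ln n/n)^{2/d}$ was attained in [GPVW12] and shown to be optimal by Kim and Zhou [KZ15]. Computable estimators were given in [AL18, AL19, Div21]. The constraints between the parameters are discussed in [AK22] and [Div21]. To our knowledge, earlier lower bounds either assume that $f_{\min}\tau_{\min}^d$ is small or let $n\to\infty$ in a fixed model. The closest one is [Div21, Proposition 6.1], whose constant depends on $\kappa$ but not on $d$. Our lower bounds use the many-bumps scheme of [KZ15], on a sphere as in [Div21].

The equality case of $\operatorname{Vol}(M)\ge\omega_d\tau(M)^d$ is studied by comparison geometry in [IST22], and Appendix A starts from the same comparison. For hypersurfaces, Krummel and Maggi [KM17] prove sharp stability estimates under an upper bound on the mean curvature. We need a second-order description in every codimension, which we derive directly from the reach.

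The optimal recovery of convex functions from point values is studied in [BCD+26]. Counting strongly curved points through their slopes, as we do in Lemma 3.3, is a classical idea in convex approximation [Dud74].

## 2 Background on submanifolds with small excess

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $d$. So do the thresholds $\delta_0$ (small) and $n_0$ (large). We write $\mathcal B(x,r)$ for the closed ball and $\mathcal M^d$ for the set of compact connected $\mathcal C^2$ $d$-submanifolds of $\mathbb R^D$ without boundary. For $A\subseteq M$ we let $\varepsilon(A):=d_H(A,M)$. We set
$$\beta:=1\ \text{ if }D=d+1,\qquad \beta:=1/2\ \text{ if }D\ge d+2.$$
By scaling, we assume that $\tau_{\min}=1$. Then $\mu\ge\operatorname{Vol}/((1+\delta)\omega_d)$ on $M$, and $M$ belongs to
$$\mathcal M(\delta):=\{M\in\mathcal M^d:\ \tau(M)\ge1,\ \operatorname{Vol}(M)\le(1+\delta)\omega_d\}.$$
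The excess of a manifold is $\operatorname{exc}(M):=\operatorname{Vol}(M)/(\omega_d\tau(M)^d)-1$. It is at most $\delta$ exactly when some dilate of $M$ lies in $\mathcal M(\delta)$.

We use Federer's criterion [Fed59, Theorem 4.18]: $\tau(M)\ge\tau$ if and only if
$$d(y-x,T_xM)\le|y-x|^2/(2\tau)\quad\text{for all }x,y\in M.\tag{2.1}$$
In that case the normal curvatures of $M$ are at most $1/\tau$. These are the numbers $|\gamma''|$, where $\gamma$ is a unit-speed geodesic.

Two elementary facts on unit-speed curves will be useful. If $|\gamma''|\le1$ and $0\le r\le\pi$, we have Schur's chord inequality
$$|\gamma(r)-\gamma(0)|\ge\int_0^r\langle\gamma'(t),\gamma'(r/2)\rangle\,dt\ge2\sin(r/2).\tag{2.2}$$
Moreover, for any point $o$, the function $u=(|\gamma-o|^2-1)/2$ satisfies
$$u''+u=\tfrac12|\gamma''+\gamma-o|^2+\tfrac12(1-|\gamma''|^2).\tag{2.3}$$

The following lemma is proved in Appendix A.

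**Lemma 2.1.** *Let $M\in\mathcal M(\delta)$ with $\delta\le\delta_0$, and assume that the barycenter of $M$ is $0$. Then $\big||x|^2-1\big|\le C\delta$ on $M$, and the intrinsic diameter of $M$ is at most $\pi+C\delta$.*

Let $E$ be a linear subspace of dimension $d+1$, with unit sphere $S$. We decompose vectors as $x=x_E+x_\perp$ and put $\Theta(x):=x_E/|x_E|$. For functions on $S$, primes denote derivatives along unit-speed great circles, and bounds on them are required along all such circles.

**Definition 2.2.** A manifold $M\in\mathcal M^d$ is *$\eta$-round* with respect to $E$ if its normal curvatures are at most $1+\eta$, its volume is at most $(1+\eta)\omega_d$, and $\big||x|^2-1\big|\le\eta$ and $|x_\perp|^2\le\eta$ on $M$.

An *$\eta$-pair* consists of $\mathcal C^2$ maps $a:S\to\mathbb R$ and $w:S\to E^\perp$ such that
$$|a|,\ |a'|,\ |w|^2,\ |w'|^2\le\eta\qquad\text{and}\qquad(1-a'')^2+|w''|^2\le1+\eta.\tag{2.4}$$
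Its *graph* is the image of $F(\theta):=(1+a(\theta))\theta+w(\theta)$.

Up to constants, these two notions describe exactly the manifolds with small excess.

**Proposition 2.3.** *Let $\delta$ and $\eta$ be small enough, depending on $d$.*

1. *Every $M\in\mathcal M(\delta)$ is, after a translation, $C\delta$-round with respect to some $E$.*
2. *Every $\eta$-round manifold is the graph of a $C\eta$-pair.*
3. *The graph of an $\eta$-pair belongs to $\mathcal M^d$, has reach at least $1-C\eta$, and has volume at most $(1+C\eta)\omega_d$.*

*Proof.* We begin with two computations.

Suppose that the normal curvatures are at most $1+\eta$ and that $\big||x|^2-1\big|\le\eta$ on $M$. Along a geodesic, (2.3) with $o=0$ gives $u''\ge-C\eta$. Since $|u|\le\eta$ on $\mathbb R$, this implies $|u'|\le C\eta$. Integrating (2.3), we obtain
$$|\langle\gamma,\gamma'\rangle|\le C\eta\qquad\text{and}\qquad\int_I|\gamma''+\gamma|^2\le C\eta\quad\text{for every interval }I\text{ of length at most }4.\tag{2.5}$$

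Next, suppose that $(a,w)$ satisfies the first four bounds of (2.4). Along a great circle, $F'=(1+a)\theta'+a'\theta+w'$, so that $|F'|=1+O(\eta)$. Also,
$$F''=z+O(\eta),\qquad z:=(a''-1)\theta+w''.$$
The expression of $F'$ shows that $|\langle v,z\rangle|\le C\sqrt\eta\,|z|$ for every unit tangent vector $v$ of the graph. The normal part of $z$ thus has norm $(1+O(\eta))|z|$. Hence the normal curvature in the direction $F'$ is
$$(1+O(\eta))\sqrt{(1-a'')^2+|w''|^2}+O(\eta).\tag{2.6}$$

• Point 1. Translate $M$ as in Lemma 2.1, fix $p\in M$, and let $E=\mathbb Rp+T_pM$. This space has dimension $d+1$ by (2.5). A geodesic issued from $p$ satisfies
$$\gamma(r)=p\cos r+\gamma'(0)\sin r+\int_0^r\sin(r-t)\,(\gamma''+\gamma)(t)\,dt.$$
Every point of $M$ is reached with $r\le4$, so (2.5) gives $|x_\perp|\le C\sqrt\delta$ on $M$.

• Point 2. Along a geodesic we have $|\gamma_\perp|\le\sqrt\eta$, and $\int_I|\gamma_\perp''|^2\le C\eta$ by (2.5). Therefore $|\gamma'_\perp|\le C\sqrt\eta$. Together with (2.5), this shows that a unit vector $v\in T_xM$ satisfies $|v_\perp|\le C\sqrt\eta$ and $|\langle v,\Theta(x)\rangle|\le C\eta$. It follows that $|d\Theta(v)|=1+O(\eta)$.

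The map $\Theta:M\to S$ is thus a covering, and it has a single sheet because of the bound on the volume. Its inverse has the form $F$. The preceding estimates give the first four bounds of (2.4), with $C\eta$ in place of $\eta$. The last bound follows from (2.6).

• Point 3. The map $F$ is an embedding, as $\Theta\circ F=\mathrm{id}$. Since $|F'|=1+O(\eta)$, the volume is as claimed and the intrinsic diameter is at most $\pi+C\eta$. By (2.6), after a dilation by $1+C\eta$, we may assume that the normal curvatures are at most $1$.

Let $\nu$ be a unit normal vector at a point $x$. Apply (2.3) with $o=x+\nu$ to a geodesic issued from $x$. We have $u(0)=u'(0)=0$ and $u''+u\ge0$, so $u\ge0$ on $[0,\pi]$. This means that $\langle y-x,\nu\rangle\le|y-x|^2/2$ for all $y$ within intrinsic distance $\pi$ of $x$.

Any other point $y$ is within $C\eta$ of some $\gamma(\pi)$, and $|\gamma(\pi)-x|\ge2$ by (2.2). The same inequality therefore holds for $y$ up to a factor $1+C\eta$. We conclude with (2.1). ∎

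## 3 Approximation by interpolating manifolds

In this section $0<\delta\le\delta_0$, and $M\in\mathcal M(\delta)$ is positioned so that it is $C\delta$-round with respect to $E$. In particular, $d_H(M,S)\le C\delta^\beta$. We show that every manifold of excess at most $\delta$ that contains the sample is close to $M$.

The first step is to write such a manifold as a graph over the same sphere $S$. The *spread* of a finite set $Y\subseteq S$ is the largest $\mathfrak s$ such that $\max_Y|L|\ge\mathfrak s\max_S|L|$ for all affine functions $L$. The same inequality then holds for vector-valued affine maps. If $d_H(Y,S)\le1/2$, then $\mathfrak s\ge1/2$.

**Lemma 3.1.** *Let $A\subseteq M$ be finite, let $\mathfrak s$ be the spread of $\Theta(A)$, and let $\tilde M\in\mathcal M^d$ contain $A$.*

1. *If $\operatorname{exc}(\tilde M)\le\delta$ and $\mathfrak s\ge1/2$, then $\tilde M$ is $C\delta$-round with respect to $E$.*
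2. *If $\tilde M\in\mathcal M(\delta)$, then $d_H(M,\tilde M)\le C\min(1,\delta^\beta/\mathfrak s)$.*

*Proof.* Let $\tau=\tau(\tilde M)$ in the first case and $\tau=1$ in the second. Proposition 2.3 provides a center $o$ and a linear subspace $\tilde E$ of dimension $d+1$ such that, on $\tilde M$,
$$\big||x-o|^2-\tau^2\big|\le C\delta\tau^2\qquad\text{and}\qquad|N(x)|\le C\sqrt\delta\,\tau,$$
where $N(x)$ is the projection of $x-o$ on $\tilde E^\perp$. We also use the affine function
$$L(x):=(|x|^2-1)-(|x-o|^2-\tau^2)=2\langle x,o\rangle-|o|^2+\tau^2-1.$$

• Point 1. Take $x\in A$ and a unit vector $e\in E$ orthogonal to $T_x\tilde M$. By (2.1), the function $|\langle\cdot-x,e\rangle|$ is at most $C/\tau$ on $A$, hence at most $C/\tau+C\delta$ on $\Theta(A)$. Its maximum on $S$ is at least $1$, so $\tau\le C$. In particular, $\tilde M$ and $o$ lie in $\mathcal B(0,C)$.

The map $N$ is $O(\sqrt\delta)$ on $A$, hence on $\Theta(A)$, hence on $S$. As $E$ and $\tilde E$ have the same dimension, their orthogonal projections differ by $O(\sqrt\delta)$ in operator norm. Since also $N(0)=O(\sqrt\delta)$, we get $|x_\perp|\le C\sqrt\delta$ on $\tilde M\cup\{o\}$.

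For $x\in A$ we have $L(x)=O(\delta)$, and
$$L(x)-L(\Theta(x))=O(\delta)+2\langle x_\perp,o_\perp\rangle=O(\delta).$$
So $L=O(\delta)$ on $S$. This gives $|o_E|\le C\delta$, and then $|\tau-1|\le C\delta$. Consequently $L=O(\delta)$ on $\tilde M$, that is, $\big||x|^2-1\big|\le C\delta$ there. The bounds on the curvature and on the volume follow from $|\tau-1|\le C\delta$.

• Point 2. The two manifolds have a common point and diameter at most $3$, so $d_H(M,\tilde M)\le C$. The manifold $\tilde M$ is within Hausdorff distance $C\delta^\beta$ of the unit sphere $\tilde S$ of $o+\tilde E$ centered at $o$. The maps $N$ and $L$ are $O(\delta^\beta)$ on $\Theta(A)$ (note that $N=0$ if $D=d+1$), hence $O(\delta^\beta/\mathfrak s)$ on $S$. As above, this bounds both $|o|$ and the distance between the projections on $E$ and $\tilde E$. Therefore $d_H(S,\tilde S)\le C\delta^\beta/\mathfrak s$. ∎

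In charts of $S$, the problem becomes one of interpolation under a convexity constraint. Below, $K$ is a constant depending only on $d$.

**Definition 3.2.** Let $g$ and $W$ be $\mathcal C^2$ functions on $\mathcal B(0,3)\subseteq\mathbb R^d$, with values in $\mathbb R$ and in a Euclidean space respectively. The pair $(g,W)$ is *admissible* if, for all unit vectors $v$,
$$|\nabla g|\le K\delta,\qquad0\le\partial_v^2g\le K,\qquad|\partial_v^2W|^2\le K\,\partial_v^2g.$$

Consider a segment of length $\ell$ and direction $v$, and let $J$ be the integral of $\partial_v^2g$ along it. By the Cauchy–Schwarz inequality, the deviations of $g$ and $W$ from their linear interpolants on the segment are respectively at most
$$\ell J\qquad\text{and}\qquad(K\ell^3J)^{1/2}.\tag{3.1}$$

The next lemma says that $g$ is seldom strongly curved in all directions at once.

**Lemma 3.3.** *Let $(g,W)$ be admissible, $h>0$ and $0<\Lambda\le1$. The set*
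$$T(\Lambda,h):=\{y\in\mathcal B(0,1):\ g(y+\Lambda v)+g(y-\Lambda v)-2g(y)>h\text{ for all unit }v\}$$
*can be covered by $C(1+\delta\Lambda/h)^d$ balls of radius $4d\Lambda$.*

*Proof.* Extend $g$ to a convex $K\delta$-Lipschitz function on $\mathbb R^d$ by taking the supremum of its tangent affine functions. For $y\in T(\Lambda,h)$, consider the convex set
$$\Sigma_y:=\{\xi:\ g(z)\ge g(y)+\langle\xi,z-y\rangle-h/2\text{ for all }z\}\subseteq\mathcal B(0,K\delta).$$
Let $G(z)=g(y+z)-g(y)-\langle\nabla g(y),z\rangle\ge0$. By [Roc70, Section 23], the support function of $\Sigma_y-\nabla g(y)$ is
$$v\mapsto\inf_{t>0}\frac{G(tv)+h/2}{t}\ge0.$$
If $G(\Lambda v)>h/2$, this infimum is at least $h/(2\Lambda)$, since $G(tv)/t$ is nondecreasing. For each unit $v$, that condition holds for $v$ or for $-v$. So $\Sigma_y$ has width at least $h/(2\Lambda)$ in every direction. By John's theorem, it contains a ball $\mathcal B(\xi_y,\varrho)$ with $\varrho=h/(4d\Lambda)$.

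For $\zeta\in\Sigma_y$ and $\zeta'\in\Sigma_{y'}$, adding the two defining inequalities gives $\langle\zeta-\zeta',y'-y\rangle\le h$. Hence
$$(2\varrho-|\xi_y-\xi_{y'}|)\,|y-y'|\le h.$$
In particular, $|y-y'|>4d\Lambda$ implies $|\xi_y-\xi_{y'}|>\varrho$. A packing argument in $\mathcal B(0,K\delta)$ concludes the proof. ∎

**Proposition 3.4.** *Let $(g,W)$ be admissible. Draw $n$ independent points from a law that dominates $c$ times the Lebesgue measure on $\mathcal B(0,3)$, and let $\mathcal Y$ be the set of those that fall in this ball. Let $0<\rho\le1$ and $b=\min(1,\delta/\rho)$. Outside an event of probability at most $C(1+\delta/\rho)^de^{-cn\rho^d}$, every admissible pair $(\tilde g,\tilde W)$ that agrees with $(g,W)$ on $\mathcal Y$ satisfies*
$$|g-\tilde g|\le Cb\rho^2\qquad\text{and}\qquad|W-\tilde W|\le C\sqrt b\,\rho^2\tag{3.2}$$
*on $\mathcal B(0,1)$.*

*Proof.* Let $h=b\rho^2$ and $H=\operatorname{Conv}(\rho,\mathcal Y)$.

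*Step 1: (3.2) holds on $H$.* On a segment of length at most $2\rho$, we have $J\le2K\min(\rho,\delta)=2Kb\rho$ for both pairs. The deviations (3.1) are then at most $Ch$ and $C\sqrt b\,\rho^2$. By Carathéodory's theorem, a point of $H$ lies in a simplex of diameter at most $2\rho$ with at most $d+1$ vertices in $\mathcal Y$. The claim follows by induction on the number of vertices.

*Step 2: the bad event.* Let $\Lambda_k=12k^3\rho$ for $k\ge1$, and let $k_*$ be the first index with $\Lambda_{k_*}>1$. Define the deterministic sets $T_k=T(\Lambda_k,h)$ for $k<k_*$ and $T_{k_*}=\mathcal B(0,1)$. For $k\le k_*$, let $\mathcal E_k$ be the event that there are a unit vector $v$ and points
$$z_i=z_1+3(i-1)\rho v\in\mathcal B(0,2)\setminus H,\quad i=1,\dots,k,\qquad\text{with }d(z_1,T_k)\le\Lambda_k.$$

Consider a grid of cubes of side $\rho/(2\sqrt d)$. If every cube contained in $\mathcal B(z,\rho)$ meets $\mathcal Y$, then $\mathcal Y\cap\mathcal B(z,\rho)$ meets every closed orthant with apex $z$, and so $z\in H$. On $\mathcal E_k$, each ball $\mathcal B(z_i,\rho)$ therefore contains an empty cube, and these $k$ cubes are distinct.

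We have $\delta\Lambda_k/h=12k^3\max(1,\delta/\rho)$. By Lemma 3.3, or directly if $k=k_*$, there are at most $Ck^{6d}(1+\delta/\rho)^d$ choices for the first cube. There are at most $C$ choices for each of the following ones. Hence
$$\mathbb P(\mathcal E_k)\le(1+\delta/\rho)^d\,C^ke^{-ckn\rho^d}.$$
We may assume that $n\rho^d$ is large, since otherwise the stated probability exceeds $1$. Summing over $k$ then gives the required bound for $\bigcup_k\mathcal E_k$.

*Step 3: crossing the holes.* Assume that no $\mathcal E_k$ occurs. Let $y\in\mathcal B(0,1)$, and let $k$ be the smallest index with $y\in T_k$. If $k=1$, then $y\in H$ and we are done.

Otherwise, put $\Lambda=\Lambda_{k-1}\le1$ and $\ell=3(k-1)\rho$, so that
$$\Lambda\ge4\ell\qquad\text{and}\qquad\ell^3/\Lambda\le3\rho^2.$$
As $y\notin T_{k-1}$, there is a unit vector $v$ such that
$$G(t):=g(y+tv)-g(y)-t\,\partial_vg(y)\in[0,h]\qquad\text{for }|t|\le\Lambda.$$
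Since $\mathcal E_k$ does not occur, every subsegment of length $\ell$ of $[y-\Lambda v,y+\Lambda v]$ meets $H$. We may thus choose
$$t_1\in[-\Lambda,-\Lambda+\ell],\quad t_2\in[-\ell,0],\quad t_3\in[0,\ell],\quad t_4\in[\Lambda-\ell,\Lambda]$$
with $y+t_iv\in H$ for each $i$.

The convex function $\tilde G(t):=\tilde g(y+tv)-g(y)-t\,\partial_vg(y)$ is $O(h)$ at these four points, by Step 1. On $[t_2,t_3]$, its derivative lies between the slopes of its chords on $[t_1,t_2]$ and $[t_3,t_4]$. These intervals have length at least $\Lambda/2$, so $|\tilde G'|\le Ch/\Lambda$ on $[t_2,t_3]$. The same holds for $G$.

On the segment from $y+t_2v$ to $y+t_3v$, which contains $y$, we therefore have $J\le Ch/\Lambda$ for both pairs. The deviations (3.1) are at most $Ch$ and $C(\ell^3h/\Lambda)^{1/2}\le C\sqrt b\,\rho^2$. As (3.2) holds at the two endpoints, it holds at $y$ with a larger constant. ∎

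We now return to a sample from a law $\mu\in\mathcal Q$ supported on $M$. The law of $\Theta(X_1)$ dominates $1-C\delta$ times the uniform law on $S$. The event
$$\mathcal G:=\{d_H(\Theta(\mathcal X_n),S)\le1/2\}$$
thus satisfies $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

**Proposition 3.5.** *Let $Z$ be the supremum of $d_H(M,\tilde M)$ over all $\tilde M\in\mathcal M^d$ with $\mathcal X_n\subseteq\tilde M$ and $\operatorname{exc}(\tilde M)\le\delta$. Then $\mathbb E[Z\mathbf 1_{\mathcal G}]\le C\psi_n(\delta)$.*

*Proof.* On $\mathcal G$, Lemma 3.1 and Proposition 2.3 show that $M$ and $\tilde M$ are the graphs over $S$ of $C\delta$-pairs $(a,w)$ and $(\tilde a,\tilde w)$. These pairs agree on $\Theta(\mathcal X_n)$, and
$$d_H(M,\tilde M)\le\sup_S\big(|a-\tilde a|+|w-\tilde w|\big).$$

For $e\in S$, consider the chart $\theta(y)=(e+y)/|e+y|$, where $y\in T_eS$ and $|y|\le3$. It maps lines to great circles, with a speed $\lambda\in[c,1]$ whose derivative is bounded. Hence
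$$\partial_v^2(a\circ\theta)=\lambda^2a''+O(\delta),\qquad\partial_v^2(w\circ\theta)=\lambda^2w''+O(\sqrt\delta).$$
By (2.4), we have $-C\delta\le a''\le3$ and $|w''|^2\le2a''+C\delta$. For large enough constants $C_1$ and $K$, the pair
$$g(y)=a(\theta(y))+C_1\delta|y|^2,\qquad W=w\circ\theta$$
is therefore admissible. So is the pair built in the same way from $(\tilde a,\tilde w)$.

Cover $S$ by the images of the unit balls of $C$ such charts, and let $\varphi(\rho):=\min(1,\delta/\rho)^\beta\rho^2$. Recall that $w=\tilde w=0$ if $D=d+1$. Proposition 3.4 gives, for $\rho\le1$,
$$\mathbb P\big(\mathcal G\cap\{Z>C\varphi(\rho)\}\big)\le C(1+\delta/\rho)^de^{-cn\rho^d}.$$
This also holds for $\rho>1$, since $Z\le C\delta^\beta=C\varphi(1)$ on $\mathcal G$.

Let $\rho_n=C_2(\ln(e+n\delta^d)/n)^{1/d}$ with $C_2$ large. For $\rho=2^i\rho_n$ with $i\ge0$, the right-hand side is at most $C\exp(-2^i)$. As $\varphi(2\rho)\le4\varphi(\rho)$, summing over $i$ yields $\mathbb E[Z\mathbf 1_{\mathcal G}]\le C\varphi(\rho_n)\le C\psi_n(\delta)$. ∎

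## 4 Upper bounds and adaptive estimation

We may take $f_{\max}=\infty$, so that the model grows with $\delta$. The case $\delta=0$ then follows by letting $\delta\to0$. Some estimators below choose a manifold subject to Borel constraints on its $\mathcal C^2$ embedding. Such a choice can be made universally measurable by the Jankov–von Neumann selection theorem.

### Proof of the upper bound in Theorem 1.1 for $0<\delta\le\delta_0$

Let $\hat M$ be any element of $\mathcal M(\delta)$ that contains $\mathcal X_n$. By Proposition 3.5 and Lemma 3.1, it remains to bound $\mathbb E[\min(1,\delta^\beta/\mathfrak s)\mathbf 1_{\mathcal G^c}]$, where $\mathfrak s$ is the spread of $\Theta(\mathcal X_n)$.

Consider first $k=2d+10$ independent uniform points on $S$, and let $t<1/4$. The set of affine functions on $E$ with $\max_S|L|=1$ has a $t$-net of size $(3/t)^{d+2}$. For each such $L$, the set $\{|L|\le2t\}\cap S$ has measure at most $C\sqrt t$. The spread of the $k$ points is thus smaller than $t$ with probability at most $Ct^{k/2-d-2}=Ct^3$. In particular, its inverse has a bounded second moment.

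The sample $\Theta(\mathcal X_n)$ can be generated so that it contains $n'$ independent uniform points, where $n'$ is binomial with parameters $n$ and $1-C\delta$. If $\delta_0$ is small and $n\ge n_0$, then
$$\mathbb P(n'<k)\le2^n(C\delta)^{n-k}\le C\delta e^{-n}.$$
Adding points can only increase the spread. By the Cauchy–Schwarz inequality,
$$\mathbb E[\min(1,\delta^\beta/\mathfrak s)\mathbf 1_{\mathcal G^c}]\le C\delta e^{-n}+C\delta^\beta\,\mathbb P(\mathcal G^c)^{1/2}\le C\delta^\beta e^{-cn}\le C\psi_n(\delta).\qquad∎$$

### Proof of the upper bound in Theorem 1.1 for $\delta\ge\delta_0$

We use two results of [Div21], valid when $\tau(M)\ge1$.

- For $x\in M$ and $r\le1/4$, we have $\operatorname{Vol}(M\cap\mathcal B(x,r))\ge cr^d$ (Lemma 2.3 there).
- If $A\subseteq M$ is finite, $\varepsilon(A)<1/8$ and $7\varepsilon(A)/4<t<1$, then $d_H(\operatorname{Conv}(t,A),M)\le t^2$ (Lemma 3.3 and Proposition 3.4 there).

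For $1/4\le r\le\operatorname{diam}(M)$, connectedness shows that $\mathcal B(x,r)$ contains at least $cr$ disjoint balls of radius $1/10$ centered on $M$. Hence
$$\mu(\mathcal B(x,r))\ge c\,q(r)\quad\text{for }r\le\operatorname{diam}(M),\qquad q(r):=\min(r^d,r)/\delta.$$
In particular, $\operatorname{diam}(M)\le C\delta$. A union bound over a maximal $r/2$-separated subset of $M$ gives, for all $r>0$,
$$\mathbb P(\varepsilon(\mathcal X_n)>r)\le Cq(r)^{-1}e^{-cnq(r)}.\tag{4.1}$$

Let $L_n=\delta\ln n/n$. For $n\ge n_0$, we have $\psi_n(\delta)\asymp L_n^{2/d}$ if $L_n\le1$, and $\psi_n(\delta)=L_n$ otherwise. Define $r_n$ by $q(r_n)=C_3\ln n/n$, with $C_3$ large.

If $r_n<1/8$, we use $\operatorname{Conv}(2r_n,\mathcal X_n)$. By (4.1), its loss is at most $4r_n^2\le CL_n^{2/d}$, except with probability $Cn^{-3}$. The loss never exceeds $\operatorname{diam}(M)\le C\delta\le Cn$, so the risk is at most $CL_n^{2/d}$.

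If $r_n\ge1/8$, then $L_n\ge c$, and we use $\operatorname{Conv}(0,\mathcal X_n)=\mathcal X_n$. Integrating (4.1) over $r\ge\max(1,r_n)$ gives $\mathbb E[\varepsilon(\mathcal X_n)]\le CL_n\le C\psi_n(\delta)$. ∎

### Proof of Theorem 1.3

Among the manifolds of $\mathcal M^d$ containing $\mathcal X_n$, choose $\tilde M$ whose excess is within $e^{-n}$ of the infimum. Define
$$\hat M:=\tilde M\cap\mathcal B\big(X_1,2\operatorname{diam}(\mathcal X_n)\big).$$
This construction does not involve the parameters of the model.

Let $\delta\le\delta_1:=\delta_0/2$ and $\delta'=\delta+e^{-n}\le\delta_0$. Since $M$ is a competitor, $\operatorname{exc}(\tilde M)\le\delta'$, and Section 3 applies with $\delta'$. On $\mathcal G$ we have $\operatorname{diam}(\mathcal X_n)\ge1.4$, and $\operatorname{diam}(\tilde M)\le2.1$ by Lemma 3.1, so $\hat M=\tilde M$. Outside $\mathcal G$, the loss is at most $3\operatorname{diam}(M)\le C$. By Proposition 3.5, the risk is at most
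$$C\psi_n(\delta')+Ce^{-cn}\le C\big(\psi_n(\delta)+e^{-cn}\big).\qquad∎$$

## 5 Lower bounds on the minimax risk

All the laws in this section are uniform with density exactly $f_{\min}$, so the bounds hold for every $f_{\max}\ge f_{\min}$. We use the following form of the argument of [KZ15].

**Lemma 5.1.** *Let $M_s\in\mathcal M^d$, $s\in\{\pm1\}^m$, be manifolds with reach at least $\tau$ and with a common volume $V\le(1+\delta)\omega_d\tau^d$. Assume the following.*

1. *Each $M_s$ is the disjoint union of a fixed set and of pieces $P_1(s_1),\dots,P_m(s_m)$. The $j$th piece depends only on $s_j$ and has volume at most $pV$, where $p<1$.*
2. *We have $d_H(M_s,M_{s'})\ge h$ whenever $s$ and $s'$ differ in exactly one coordinate.*

*Then, with $Q=m(1-p)^n$,*
$$\mathcal R_n(\mathcal Q)\ge\frac h{2\tau}\cdot\frac Q{1+Q}.$$

*Proof.* Draw $s$ uniformly, and then a uniform sample on $M_s$. Let $j_0$ be the first index $j$ such that the sample misses $P_j(1)\cup P_j(-1)$, with $j_0=\infty$ if there is none. On the event $\{j_0=j\}$, the law of the sample is unchanged when $s_j$ is flipped. By the triangle inequality, the average loss of any estimator is at least $(h/2)\,\mathbb P(j_0<\infty)$.

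Given $s$, the number of empty pieces has mean at least $Q$. Its variance is at most its mean, since the events that two given pieces are empty are negatively correlated. The second moment method gives $\mathbb P(j_0<\infty)\ge Q/(1+Q)$.

Finally, dilate all the $M_s$ so that their volume is $(1+\delta)\omega_d$. The dilation factor is at least $1/\tau$, and the uniform laws then belong to $\mathcal Q$. ∎

Note that a family that satisfies the assumptions for one value of $\delta$ satisfies them for all larger values.

Our families are built from bumps, as follows. Take $m$ disjoint open caps of $S$ of geodesic radius $r\le1/2$. In the $j$th cap, choose two smooth functions $\chi_j^1,\chi_j^2$ with disjoint compact supports, each satisfying
$$|\chi|\le r^2,\qquad|\chi'|\le r,\qquad|\chi''|\le1,\qquad\max|\chi|\ge cr^2.\tag{5.1}$$
Every combination $\chi_j=\cos(\alpha_j)\chi_j^1+\sin(\alpha_j)\chi_j^2$ also satisfies (5.1), with a smaller $c$. We will add a multiple of $\chi_s:=\sum_js_j\chi_j$ to $a$ or to $w$. This gives maps $F_s$, and the pieces are the images of the caps.

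The difference between the volumes of $P_j(1)$ and $P_j(-1)$ is continuous in $\alpha_j$, and it changes sign under $\alpha_j\mapsto\alpha_j+\pi$. We choose $\alpha_j$ so that it vanishes. All the graphs $F_s(S)$ then have the same volume.

In each construction, $F_s$ is $C$-Lipschitz and $|a|\le1/2$. Since $\Theta\circ F_s=\mathrm{id}$ and $\Theta$ is $C$-Lipschitz on $\{|x_E|\ge1/2\}$, it follows that
$$p\le Cr^d\qquad\text{and}\qquad d_H(F_s(S),F_{s'}(S))\ge c\max_S|F_s-F_{s'}|.\tag{5.2}$$

### Proof of the lower bound in Theorem 1.1 for $0<\delta\le1$

Let $\eta=c_1\delta$ with $c_1$ small, $\ell=\max(\eta,n^{-1/d})\le1/2$ and $b=\eta/\ell\le1$. Write $\theta=(\bar\theta,\theta_{d+1})$ for $\theta\in S\subseteq\mathbb R^{d+1}$. We flatten the sphere near its poles by setting
$$a_0(\theta):=\eta\,\Gamma(\bar\theta),\qquad\Gamma(z):=\sqrt{\ell^2+|z|^2}.$$
We have $|a_0|,|a_0'|\le2\eta$. As $\theta''=-\theta$, we also have
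$$a_0''=q+O(\eta),\qquad q:=\eta\,\nabla^2\Gamma(\bar\theta)[\bar\theta',\bar\theta'].$$
The eigenvalues of $\nabla^2\Gamma$ lie between $\ell^2/\Gamma^3$ and $1/\Gamma$. On $\Omega:=\{|\bar\theta|\le\ell\}$ we have $|\bar\theta'|^2\ge3/4$. Therefore
$$0\le q\le b\ \text{ on }S,\qquad q\ge b/4\ \text{ on }\Omega.\tag{5.3}$$

Let $x=n\ell^d\ge1$ and $r^d=c_2\ln(e+x)/n$, with $c_2$ small. Then $r\le\ell$, and we can place $m\ge c(\ell/r)^d$ caps of radius $r$ in $\Omega$. Let $M_s$ be the graph of
$$(a,w)=\begin{cases}\big(a_0+\tfrac b4\chi_s,\ 0\big)&\text{if }D=d+1,\\[3pt]\big(a_0,\ \tfrac{\sqrt b}2\chi_s\,\nu\big)&\text{if }D\ge d+2,\end{cases}$$
where $\nu$ is a unit vector of $E^\perp$.

This is a $C\eta$-pair. The first four bounds of (2.4) hold because $br\le\eta$. For the last one, we use (5.3). In the first case, $q+\frac b4\chi_s''\in[0,5/4]$. In the second case,
$$(1-q)^2+\tfrac b4(\chi_s'')^2\le1-q+\tfrac b4\mathbf 1_\Omega\le1.$$

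By Proposition 2.3, Lemma 5.1 applies with $\tau=1-C\eta$ if $c_1$ is small. By (5.2), we may take $h=cb^\beta r^2$. If $c_2$ is small, then $(1-p)^n\ge(e+x)^{-1/2}$, so that
$$Q\ge\frac{c\,x}{\sqrt{e+x}\,\ln(e+x)}\ge c.$$
We obtain $\mathcal R_n(\mathcal Q)\ge cb^\beta r^2$.

If $\delta\le n^{-1/d}$, then $x=1$ and $b=c_1\delta n^{1/d}$. Otherwise, $b\ge c_1$ and $x\asymp n\delta^d$. In both cases $b^\beta r^2\asymp\psi_n(\delta)$. ∎

### Proof of the lower bound in Theorem 1.1 for $\delta\ge1$

Let $r=c_3(\ln n/n)^{1/d}$ with $c_3$ small, and place $m\ge cr^{-d}$ caps on $S$. For $1\le B\le1/r$, let $N_s$ be the image of $F_s(\theta)=(1+B\chi_s(\theta))\theta$.

These manifolds have volume at most $C$, and $|F_s''|\le CB$. By Taylor's formula and (2.1), their reach is at least $c/B$. By (5.2), we may take $h=cBr^2$, and $Q\ge c$ if $c_3$ is small. Lemma 5.1 thus gives $\mathcal R_n(\mathcal Q)\ge cB^2r^2$ as soon as $\delta\ge C_4B^d$, for some constant $C_4\ge1$.

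For $C_4\le\delta\le n/\ln n$, the choice $B=(\delta/C_4)^{1/d}$ proves the claim. For $1\le\delta\le C_4$, we use the family built for $\delta=1$.

It remains to treat $\delta\ge n/\ln n$. Carry out the preceding construction in dimension one, with $r=c_3\ln n/n$ and $B=1/r$. It produces planar curves $N_s$ with a common length at most $C$, whose reaches and mutual distances are at least $c_4r$. Let $\tau=C_5/\delta$ with $C_5$ large, and assume first that $\tau\le c_4r/4$.

If $d=1$, let $M_s=N_s$. If $d\ge2$, let $M_s$ be the set of points of $\mathbb R^{d+1}$ at distance $\tau$ from $N_s$. This is a smooth connected hypersurface. Its reach is at least $\tau$, because that of $N_s$ is at least $2\tau$. By the tube formula, the part of $M_s$ above an arc has volume $\omega_{d-1}\tau^{d-1}$ times the length of the arc.

In both cases, the $M_s$ have a common volume $V\le C\tau^{d-1}\le(1+\delta)\omega_d\tau^d$. Their pieces have the same relative volumes as those of the curves, and we may take $h=c_4r-2\tau\ge c_4r/2$. Lemma 5.1 gives
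$$\mathcal R_n(\mathcal Q)\ge cr/\tau\asymp\delta\ln n/n.$$
If instead $\tau>c_4r/4$, then $\delta\le Cn/\ln n$, and we use the family built for $\delta=n/\ln n$. This completes the proof of Theorem 1.1. ∎

### Proof of Corollary 1.2

The upper bound is the case $\delta=1$, $f_{\max}=\infty$ of Section 4.

For the lower bound, let $\mu$ be uniform on the sphere of radius $R=(1+\delta)^{1/d}\le2$ centered at $0$. Let $x$ be a point of this sphere at distance $\varepsilon(\mathcal X_n)$ from the sample. For every $i$,
$$\langle x-X_i,x/R\rangle=|x-X_i|^2/(2R)\ge\varepsilon(\mathcal X_n)^2/4.$$
So $x$ is at distance at least $\varepsilon(\mathcal X_n)^2/4$ from the convex hull of the sample, and hence from every $t$-convex hull. The second moment argument of Lemma 5.1 shows that, with probability at least $c$, some cap of radius $c(\ln n/n)^{1/d}$ is empty. This proves the first assertion. The second follows from Theorem 1.1. ∎

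## 6 Discussion and further works

The proof of Corollary 1.2 applies to every estimator contained in the convex hull of the data. This includes all simplicial complexes whose vertices are sample points. None of them can attain the minimax rate when $\delta\le n^{-1/d+o(1)}$.

On the other hand, for every fixed $\delta>0$, Theorem 1.1 gives
$$\liminf_n\frac{\mathcal R_n(\mathcal Q)}{(\ln n/n)^{2/d}}\ge\frac c{\tau_{\min}f_{\min}^{2/d}}.$$
In a given dimension, the constant of [Div21, Proposition 6.1] therefore does not need to vanish as $\kappa\to1$. What deteriorates is the sample size from which that bound applies.

We have not tracked the dependence of the constants on $d$. We also do not know whether the rates for small excess can be attained in polynomial time, or whether a single parameter-free estimator matches Theorem 1.1 on the whole range of $\delta$.

## Appendix A: Proof of Lemma 2.1

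We only use the bound on the volume and the fact that the normal curvatures are at most $1$. By a $\mathcal C^2$ approximation followed by a small dilation, we may assume that $M$ is smooth.

By the Gauss equation, the sectional curvatures are at most $1$. By the theorems of Fenchel and Klingenberg, the injectivity radius is at least $\pi$ (see [IST22, Lemma 2.11]). Rauch's comparison theorem then shows that the volume element in geodesic polar coordinates is at least $\sin^{d-1}r$ for $r<\pi$. If $d=1$, this just says that the length of $M$ is at least $2\pi$.

Suppose that two points are at intrinsic distance at least $\pi+t$, with $0\le t\le\pi/2$. The open geodesic balls of radii $\pi/2$ and $\pi/2+t$ around them are disjoint, and their total volume is at least $\omega_d+ct$. Hence $t\le C\delta$, which proves the claim on the diameter.

Let $\mathsf m$ be the normalized volume measure, $V=\operatorname{Vol}(M)/\omega_d$, $R=\max_M|x|$ and $I=\int|x|^2d\mathsf m$. By (2.2), $R\ge1$. Let $r$ be a random variable with density proportional to $\sin^{d-1}$ on $[0,\pi]$. For $p\in M$, let $\nu_p$ be the law of $\exp_p(rv)$, where $v$ is an independent uniform unit vector of $T_pM$.

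The comparison above says that $V\mathsf m-\nu_p$ is a nonnegative measure. Its mass is $V-1\le\delta$. As $\int x\,d\mathsf m=0$, we get
$$\int\langle p,x\rangle\,d\nu_p(x)\le\delta R^2.\tag{A.1}$$

*An upper bound on $I$.* Let $\gamma$ be a geodesic whose initial condition follows the Liouville measure. This is a stationary process. By Bochner's theorem,
$$\mathbb E\langle\gamma(0),\gamma(t)\rangle=\int\cos(\xi t)\,d\mathsf n(\xi)$$
for a nonnegative measure $\mathsf n$ with $\int d\mathsf n=I$ and $\int\xi^2d\mathsf n=\mathbb E|\gamma'|^2=1$.

Let $j_d$ be the characteristic function of $r-\pi/2$. In particular, $j_2(\xi)=\cos(\pi\xi/2)/(1-\xi^2)$. With $j=j_2j_d$, we have
$$\mathbb E\cos(\xi r)=\cos(\pi\xi/2)\,j_d(\xi)=(1-\xi^2)\,j(\xi).$$
The law of $r-\pi/2$ is symmetric and unimodal. So $j_2$ and $j_d$ are mixtures of the functions $\xi\mapsto\sin(\alpha\xi)/(\alpha\xi)$ with $0<\alpha\le\pi/2$. Each of these functions is at least its value at $1$ when $|\xi|\le1$, and its modulus is at most that value when $|\xi|\ge1$.

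Hence $j(1)>0$, and $(1-\xi^2)j(\xi)\ge(1-\xi^2)j(1)$ for all $\xi$. Integrating against $\mathsf n$ and using (A.1), we obtain
$$j(1)(I-1)\le\iint\langle p,x\rangle\,d\nu_p(x)\,d\mathsf m(p)\le\delta R^2.\tag{A.2}$$

*Pointwise bounds.* Let $u(x)=(|x|^2-1)/2$. By (2.2), and since $\mathbb E\cos r=0$,
$$2\le\int|x-p|^2\,d\nu_p(x)\le V(|p|^2+I).$$
Together with (A.2), this gives $u\ge-C\delta R^2$ on $M$. As $\int u\,d\mathsf m\le C\delta R^2$, the positive part of $u$ satisfies $\int u_+\,d\mathsf m\le C\delta R^2$.

By (2.3), $u''+u\ge0$ along geodesics. For a geodesic issued from $p$, this implies
$$u(\gamma(t))+u(\gamma(-t))\ge2u(p)\cos t\qquad\text{for }0\le t\le\pi.$$
Averaging over the directions and over $t\le\pi/3$ yields
$$u_+(p)\le C\int u_+\,d\nu_p\le C\delta R^2.$$
Choosing $p$ with $|p|=R$ shows that $R\le2$ if $\delta_0$ is small. Therefore $|u|\le C\delta$ on $M$. ∎

## References

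[AK22] E. Aamari and A. Knop. Adversarial manifold estimation. arXiv:2011.04259.

[AL18] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.* 59, 2018.

[AL19] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

[Alm86] F. Almgren. Optimal isoperimetric inequalities. *Indiana Univ. Math. J.* 35, 1986.

[BCD+26] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.

[Div21] V. Divol. Minimax adaptive estimation in manifold inference. *Electron. J. Stat.* 15, 2021. arXiv:2001.04896.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[Fed59] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

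[GPVW12] C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.

[IST22] M. Iwen, B. Schmidt and A. Tavakoli. Characterizing unit spheres in Euclidean spaces via reach and volume. arXiv:2202.06161.

[KM17] B. Krummel and F. Maggi. Isoperimetry with upper mean curvature bounds and sharp stability estimates. arXiv:1606.00490.

[KZ15] A. K. H. Kim and H. H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.* 9, 2015.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
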